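# Privacy-Utility Tradeoffs under Public Discussion: An Infinite Hierarchy for Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A release mechanism that sees both the sensitive data $X$ and the useful data $Y$ can outperform one that sees only $Y$. We ask how much of this advantage survives when $X$ and $Y$ have different holders, who can communicate only in public. Alphabets are finite, and privacy is measured by the maximal leakage of the entire conversation. For memoryless data with mutual information as the utility, we show that the $r$-round tradeoff converges to the full data tradeoff, with a gap of $O(1/r)$. Every disclosure rate below $H(Y|X)$ is achievable with total leakage bounded independently of the blocklength. If $X$ and $Y$ are dependent and their joint distribution is strictly positive, no fixed number of rounds attains the limit. For arbitrary data models, we show that public discussion converts a high-probability privacy guarantee into a maximal leakage guarantee, with a small probability of failure. For a release with $N$ values, the leading cost is $(\log N)/r$, and in the worst case this is optimal up to $O(\log\log N)$.

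## I. Introduction

A privacy-preserving release should say much about useful data $Y$ and little about correlated sensitive data $X$ [2], [3]. How well this can be done depends on what the mechanism observes. Wang, Basciftci, and Ishwar [1] compared mechanisms that see both variables (*full data*), only $Y$ (*output perturbation*), and only $X$ (*inference*). They showed that these are ordered from best to worst for every privacy measure that satisfies their linkage inequality.

The best of the three requires the data to be brought together privately. Suppose instead that Alice holds $X$, Bob holds $Y$, and everything they say is published. Output perturbation and inference are then the cases in which only one of them speaks, and the ordering of [1] says that the speaker should be Bob. This leaves open whether a conversation can do better. Alice is an unlikely source of help, since all she knows is the secret.

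We show that under maximal leakage [4], one of the measures examined in [1], a conversation can do much better. Alice can tell when Bob's partial release is about to expose her, and she can stop him. She almost never needs to, but her ability to do so removes the rare events that dominate maximal leakage.

We prove three main results.

1. For memoryless data with mutual information as the utility, public discussion approaches the entire full data tradeoff as the number of rounds grows. Alice needs to send only one bit per round.
2. In the same setting, if $X$ and $Y$ are dependent and $P_{X,Y}$ is strictly positive, no fixed number of rounds reaches that tradeoff. Infinitely many distinct levels therefore lie between output perturbation and full data.
3. For any data model, an output perturbation with $N$ values that is private with high probability can be given a maximal leakage guarantee in $r$ rounds. The cost is $(\log N)/r$, plus logarithmic terms and a small probability of failure. The leading term is optimal, including its constant.

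Sec. II defines the problem, and Sec. III relates it to earlier work. Sec. IV contains the non-asymptotic conversion and its optimality. Sec. V establishes the hierarchy, and Sec. VI evaluates it for the symmetric pair. All theorems are proved in the appendices.

## II. Tradeoff Problem with Public Discussion

Alphabets are finite, $P_X$ and $P_Y$ have full support, and logarithms are natural. The information density of a pair is $\imath(x;z)=\log\frac{P_{X,Z}(x,z)}{P_X(x)P_Z(z)}$.

**Protocols:** An $r$-round protocol produces a transcript $T=(A_1,B_1,\dots,A_r,B_r)$. Alice generates $A_k$ from $X$ and the earlier messages, and Bob generates $B_k$ from $Y$ and the earlier messages. Both may randomize. If a protocol stops early, its remaining messages are blank. We write $T_k$ for the prefix ending with $B_k$, and $T_k'$ for the prefix ending with $A_k$. Every prefix $t$ satisfies

$$P(t|x,y)=a_t(x)\,b_t(y), \tag{1}$$

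where $a_t$ and $b_t$ are the products of the probabilities of Alice's and Bob's messages.

**Privacy:** The whole transcript is charged, through its maximal leakage

$$I_\infty(X;T)=\log\sum_t\max_x P(t|x).$$

This quantity bounds the logarithmic gain in the probability of guessing any randomized function of $X$ [4]. It cannot increase under post-processing, and appending a $K$-valued message raises it by at most $\log K$. Jensen's inequality gives

$$I(X;T)\le E\log\max_x\frac{P(T|x)}{P(T)}\le I_\infty(X;T). \tag{2}$$

**Utility:** We use two measures from [1]. The first is the expected distortion $E\,d(Y,Z)$ of a release $Z$ computed from $T$. The second is the mutual information $I(Y;T)$, which is equivalent to using conditional entropy as the distortion.

**Privacy-utility tradeoff:** We compare three scenarios $\mathsf S$.

1) *Full data* (FD): $T$ is generated from $(X,Y)$ by an arbitrary channel.

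2) *Public discussion* ($r$): $T$ is the transcript of an $r$-round protocol.

3) *Output perturbation* (OP): $T$ is generated from $Y$ alone.

Let $\pi_{\mathsf S}(\delta)$ be the infimum of $I_\infty(X;T)$ at expected distortion at most $\delta$. Then $\pi_{\rm FD}\le\dots\le\pi_2\le\pi_1\le\pi_{\rm OP}$.

For memoryless data $(X^n,Y^n)$ and $0\le R\le H(Y)$, define

$$\lambda_{\mathsf S}(R)=\inf\Big\{\limsup_n\tfrac1n I_\infty(X^n;T)\ :\ \liminf_n\tfrac1n I(Y^n;T)\ge R\Big\},$$

where the infimum is over sequences of mechanisms in scenario $\mathsf S$. The *disclosure capacity* is $C_{\mathsf S}=\sup\{R:\lambda_{\mathsf S}(R)=0\}$.

## III. Connections to Earlier Work

The comparison between mechanisms with and without access to $X$ has been developed further for perfect privacy and related constraints [5], [6]. In those works a single party makes the release.

The two endpoints of our hierarchy are essentially known. The rate $H(Y|X)$ is the privacy amplification rate [7]. The smaller rate available to output perturbation under maximal leakage is the source-coding counterpart of Rényi resolvability of order infinity [8], [9]. We include short proofs of both. Our contribution concerns the scenarios between them.

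Public discussion is standard in secret key agreement [10], where hashing in stages with one-bit feedback has also been used [11]. That feedback reports successful decoding. Ours reports that a dangerous candidate for $Y^n$ has not been eliminated. The need for infinitely many rounds is known in function computation [12], [13].

Discarding outcomes with a large likelihood ratio is the idea behind the substate theorem [14], and stopping at a privacy threshold underlies privacy filters [15]. Information cost was related to two-party differential privacy in [16], and $I_\infty$ was applied to transcripts in [17]. Those two works charge for information about both inputs. Here information about $Y$ is the goal, and only information about $X$ is charged.

## IV. From Average-Case to Worst-Case Privacy

Our first result lets Alice veto the continuation of a release.

**Theorem 1 (Conversion by Veto).** Let $Z$ be the transcript of a protocol, divided into $m$ consecutive segments of whole rounds, each taking at most $K$ values. Suppose that $\Pr(\imath(X;Z)>\tau)\le\eta$, where $\tau\ge0$ and $0<\eta<1$. Then there is a protocol with the same number of rounds that produces $Z$, except with probability at most $2\eta$, and whose transcript satisfies

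$$I_\infty(X;T)\le\tau+\log\frac{mK}{\eta}.$$

In particular, suppose that $Z$ is an output perturbation with $N$ values. Then for every $r\ge1$ this can be done in $r$ rounds, with at most one bit from Alice per round, and with

$$I_\infty(X;T)\le\tau+\frac{\log N}{r}+\log\frac{2r}{\eta}. \tag{3}$$

On memoryless data the information density concentrates, so the distinction between the two privacy measures disappears. For $J\in\{I,I_\infty\}$, let $\bar\pi_r^J(\delta)$ be the infimum of $\limsup_n\frac1nJ(X^n;T)$ over $r$-round protocols with $\limsup_n\frac1n\sum_iE\,d(Y_i,Z_i)\le\delta$.

**Corollary 1 (Per-Letter Distortion).** For every data model, every $d:\mathcal Y\times\mathcal Z\to[0,\infty)$, and every $\delta>E\min_zd(Y,z)$,

$$\lim_{r\to\infty}\bar\pi_r^{I_\infty}(\delta)=\lim_{r\to\infty}\bar\pi_r^{I}(\delta).$$

Moreover,

$$\bar\pi_r^{I_\infty}(\delta)\le\min_{P_{Z|Y}:\,E\,d(Y,Z)\le\delta}I(X;Z)+\frac{\log|\mathcal Z|}{r}.$$

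Both results are proved in Appendix B. The next theorem shows that the term $(\log N)/r$ in (3) cannot be reduced, even when Alice's messages are unrestricted.

**Theorem 2 (Optimality of the Conversion).** Let the distortion be the probability of error. For every sufficiently large $N$, there is a data model with $|\mathcal Y|=N$ and $I(X;Y)\le1/\log N$ such that, at $\delta=1/\log N$,

$$\pi_{\rm FD}(\delta)=0,\qquad \pi_r(\delta)=\frac{\log N}{r}+O(\log\log N),$$

uniformly over $r\ge1$.

See Appendix C for the proof.

## V. Hierarchy of Privacy-Utility Tradeoffs under Public Discussion

In this section the data are memoryless and the utility is mutual information.

Let $c(x,y)=-\log P_{Y|X}(y|x)$. Let $\Theta$ be the difference between the largest and smallest values of $c$ on the support of $P_{X,Y}$. Let $\mathcal Q$ be the set of couplings of $P_X$ and $P_Y$ that are carried by this support. Define

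$$\Psi(s)=\min\{E_Q\,c:\ Q\in\mathcal Q,\ H_Q(Y|X)\ge s\},\qquad0\le s\le H(Y|X),$$

and

$$S_0=0,\qquad S_r=\Psi(S_{r-1}),\qquad S_{\rm OP}=E\min_xc(x,Y).$$

**Theorem 3 (Public Discussion Approaches Full Data).** The following hold for every data model and $0\le R\le H(Y)$.

(a) $\lambda_{\rm FD}(R)=[R-H(Y|X)]_+$ and $\lambda_{\rm OP}(R)=[R-S_{\rm OP}]_+$.

(b) $\lambda_r(R)\le[R-S_r]_+$. If $R<S_r$, then rate $R$ is achievable in $r$ rounds, with one bit from Alice per round, and with total leakage

$$I_\infty(X^n;T)\le\log(r+1)+o(1).$$

(c) $0\le H(Y|X)-S_r\le(\Theta+\Theta^2/2)/r$. Hence $\lambda_r\to\lambda_{\rm FD}$ uniformly in $R$.

The proof is in Appendix D.

We have $S_{\rm OP}<H(Y|X)$ unless, for each $y$, all nonzero values of $P_{Y|X}(y|x)$ are equal. At every rate strictly between these two thresholds, output perturbation leaks a number of bits proportional to $n$. A fixed number of public bits from Alice reduces that leakage to a constant.

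The next theorem shows that the limit in part (c) is necessary. It applies to all protocols, with messages of any length.

**Theorem 4 (No Fixed Number of Rounds Suffices).** Suppose that $X$ and $Y$ are dependent and that $P_{X,Y}(x,y)>0$ for all $x,y$. Then $C_1=S_1$. There is also a constant $\theta\in(0,1)$, depending on the data model, such that for every $r\ge1$,

$$\frac{I(X;Y)}{2}\,\theta^{2^{r-1}}\le H(Y|X)-C_r\le\frac{\Theta+\Theta^2/2}{r}.$$

In particular, $C_{r+1}>C_r$ for infinitely many $r$.

The proof is in Appendix E. Some condition on the support is needed. For example, if the bipartite support graph is a forest, then $\mathcal Q=\{P_{X,Y}\}$ and one round attains $H(Y|X)$.

For a fixed data model, the two bounds in Theorem 4 are far apart. In the worst case over data models, we can identify the leading term.

**Corollary 2 (Worst-Case Gap to Full Data).** As $N\to\infty$, uniformly over $r\ge1$,

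$$\frac{\log N}{r}-O(\log\log N)\le\sup\big[\lambda_r(R)-\lambda_{\rm FD}(R)\big]\le\frac{\log N}{r}.$$

The supremum is over data models with $|\mathcal Y|\le N$ and any finite $\mathcal X$, and over $0\le R\le H(Y)$.

This is proved in Appendix F.

**Remark 1 (Role of the Privacy Measure).** Under the two-sided information privacy measure considered in [1], a fixed number of rounds with leakage $o(n)$ cannot exceed the rate $S_{\rm OP}$. Suppose that $|\imath(x;t)|\le\epsilon$ for all $x,t$. The same bound holds for prefixes, so $a_t(x)/a_t(x')\le e^{4r\epsilon}$. Therefore

$$e^\epsilon P(t)\ge P(y|x)P(t|x,y)\ge e^{-4r\epsilon}P(y|x)P(t|y).$$

Maximizing over $x$ and averaging logarithms gives $I(Y^n;T)\le nS_{\rm OP}+(4r+1)\epsilon$.

**Remark 2 (Role of the Utility Measure).** Under per-letter distortion, public discussion need not reach full data. By Lemma 1 below, leakage $o(n)$ forces both $\sum_iI(X_i;Z_i)$ and $\sum_iI(X_i;Z_i|Y_i)$ to be $o(n)$. Convexity and compactness then give a perfectly private output perturbation meeting the same distortion constraint. The formulas for the symmetric pair in [1] show that full data can do strictly better than this.

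## VI. Analytical Example

Consider the symmetric pair of [1]. Here $X$ is uniform on $m$ symbols, and $Y=X$ with probability $1-p$. Otherwise $Y$ is uniform on the other symbols. Assume that $0<p<1-1/m$, and let

$$f(q)=h_2(q)+q\log(m-1),$$

where $h_2$ is the binary entropy function.

The cost $E_Q\,c$ is an increasing affine function of $q=Q(X\ne Y)$. Fano's inequality gives $H_Q(Y|X)\le f(q)$, with equality for a symmetric pair. Hence $S_r=f(q_r)$, where $q_0=0$ and $q_r\in(0,p)$ solves

$$f(q_r)=-(1-q_{r-1})\log(1-p)-q_{r-1}\log\frac{p}{m-1}.$$

For $m=10$ and $p=0.4$, the parameters plotted in [1], the rates in bits are as follows.

| $C_{\rm OP}=C_1$ | $S_2$ | $S_3$ | $\lim_rC_r=C_{\rm FD}$ |
|---|---|---|---|
| 0.74 | 1.08 | 1.30 | 2.24 |

Public discussion thus triples the capacity. By Theorem 4, no fixed number of rounds obtains the whole gain.

## VII. Conclusion

Under maximal leakage, the holder of a secret can improve a release by speaking in public. For memoryless data and mutual information utility, this recovers the full data tradeoff in the limit of many rounds. For dependent, strictly positive models, the limit is not attained at any finite stage.

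We have not determined $C_r$ for $r\ge2$ in these models, and we do not claim that $S_r$ is optimal there. The order of $H(Y|X)-C_r$ for a fixed model also remains open.

## Appendix A: Some Useful Lemmas

The first lemma is a standard property of interactive protocols.

**Lemma 1.** Every protocol satisfies

$$\sum_kI(Y;A_k|T_{k-1})\le I(X;Y),\qquad I(X;T|Y)\le I(X;T).$$

*Proof.* Given the earlier messages, Alice's message is independent of $Y$ given $X$, and Bob's is independent of $X$ given $Y$. Applying the chain rule to each message gives

$$I(X;Y)-I(X;Y|T)=\sum_k\big[I(Y;A_k|T_{k-1})+I(X;B_k|T_k')\big].$$

This proves the first inequality. The left side also equals $I(X;T)-I(X;T|Y)$, which proves the second. ∎

The next lemma drives both converses. Alice's messages restrict which secrets remain plausible. Bob's next message must protect any substitute secret with the same posterior law, however that substitute is coupled to $Y$.

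**Lemma 2 (Substitute Secrets).** Suppose that $P_{X,Y}$ is strictly positive, and let $\imath(x;y)$ be its information density. Let $\tilde X$ be jointly distributed with $(Y,T)$ in any way such that $(\tilde X,T_k')$ has the law of $(X,T_k')$. Then

$$E\,\imath(\tilde X;Y)\le I(\tilde X;Y|T_k)+I_\infty(X;T). \tag{4}$$

*Proof.* For a value $t$ of $T_k$, put $\alpha_t(y)=\sum_xP(x|y)a_t(x)$. This is positive whenever $P(t)>0$. By (1),

$$L_t(x):=\frac{P(t|x)}{P(t)}=\sum_yP(y|t)\,e^{\imath(x;y)}\,\frac{a_t(x)}{\alpha_t(y)}.$$

We use the Gibbs inequality $\log E_p\,e^f\ge E_qf-D(q\|p)$, with $p=P_{Y|T_k=t}$ and $q=P_{Y|\tilde X=x,T_k=t}$. Averaging over $(\tilde X,T_k)$ gives

$$E\log L_{T_k}(\tilde X)\ge E\,\imath(\tilde X;Y)-I(\tilde X;Y|T_k)+E\log a_{T_k}(\tilde X)-E\log\alpha_{T_k}(Y).$$

The function $a_{T_k}$ depends only on $T_k'$, so $E\log a_{T_k}(\tilde X)=E\log a_{T_k}(X)$. The last two terms therefore sum to $I(X;T_k|Y)\ge0$. The left side is at most $I_\infty(X;T)$ by (2) and post-processing. ∎

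For laws on $\mathcal X^n$, let $\bar d$ be the least expected Hamming distance over their couplings. Marton's inequality [18] states that, for any law $\mu$ and any product law $\nu$,

$$\bar d(\mu,\nu)\le\sqrt{nD(\mu\|\nu)/2}. \tag{5}$$

**Lemma 3 (Partial Resampling).** Let $N_\gamma$ be the channel that independently replaces each coordinate, with probability $\gamma$, by a fresh sample from $P_X$. Then

$$\bar d(\mu,\mu N_\gamma)\le\sqrt{\gamma nD(\mu\|P_X^n)/2}.$$

*Proof.* Fix the set $G$ of replaced coordinates. Keep the coordinates outside $G$ unchanged. Conditionally on them, apply (5) to couple the coordinates in $G$ to $P_X^G$. By the chain rule, the average conditional divergence is at most $D(\mu\|P_X^n)$. The expected distance is therefore at most $\sqrt{|G|D(\mu\|P_X^n)/2}$. Now average over $G$, using $E|G|=\gamma n$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

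### A. Proof of Theorem 1

Let $Z^k$ denote the first $k$ segments. Put $L_k=P(Z^k|X)/P(Z^k)$ and $M=e^\tau/\eta\ge1$. After segment $k<m$, Alice stops the protocol if $L_k>M$. She announces this in her next scheduled message, so no round is added.

Under the product law $P_XP_Z$, the sequence $L_k$ is a nonnegative martingale with mean one. The stopping event therefore has probability at most $1/M$ under that law. Splitting according to whether $\imath(X;Z)>\tau$ bounds its true probability by $\eta+e^\tau/M=2\eta$.

A transcript of the new protocol is determined by the published segments $z^k$, where $1\le k\le m$. It can occur under $x$ only if $P(z^{k-1}|x)\le MP(z^{k-1})$. Hence

$$\sum_t\max_xP(t|x)\le\sum_{k=1}^m\sum_{z^k}MP(z^{k-1})\le mKM.$$

For (3), Bob publishes $Z$ as $r$ digits in base $K=\lceil N^{1/r}\rceil\le2N^{1/r}$. ∎

### B. Proof of Corollary 1

Apply a single-letter mechanism $P_{Z|Y}$ independently to each coordinate, and fix $\epsilon>0$. By the law of large numbers, (3) applies with $\tau=n(I(X;Z)+\epsilon)$ and some $\eta_n\to0$. We may take $\eta_n\ge1/n$. Since $d$ is bounded, the failure event adds $o(1)$ to the distortion. This proves the second claim.

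In the first claim, one inequality follows from (2). For the other, let $\ell=\lim_r\bar\pi_r^I(\delta)$. There is a protocol on some fixed blocklength $b$ with per-letter distortion at most $\delta$ and mutual information at most $b(\ell+\epsilon)$. Here any small excess distortion is removed by publishing $Y$ on a small fraction of additional coordinates, which is possible because $\delta>E\min_zd(Y,z)$.

Suppose that this protocol has $K$ transcripts. Run $\lfloor n/b\rfloor$ independent copies in $m$ consecutive batches of nearly equal size. Theorem 1, with the batches as segments, gives a maximal leakage rate of at most

$$\ell+2\epsilon+\frac{\log K}{bm}.$$

The number of rounds does not depend on $n$. Let $m\to\infty$ and then $\epsilon\to0$. ∎

## Appendix C: Proof of Theorem 2

Let $X$ be a uniformly random permutation of $\{1,\dots,N\}$, and regard $x(y)$ as the rank of $y$. Set

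$$P(y|x)=\frac{1-\beta}{N}+\frac{\beta}{\zeta\,x(y)},\qquad\zeta=\sum_{j=1}^N\frac1j,\qquad\beta=(\log N)^{-2}. \tag{6}$$

Then $Y$ is uniform, and convexity gives $I(X;Y)\le\beta\log N=1/\log N$.

**Upper bounds.** Each law $P_{Y|X=x}$ is within total variation $\beta$ of uniform. A maximal coupling for each $x$ gives a uniform $Z$, independent of $X$, with $\Pr(Z\ne Y)\le\beta\le\delta$. Thus $\pi_{\rm FD}(\delta)=0$.

The event $\{\imath(X;Y)>\log2\}$ has at least twice as much probability under $P_{X,Y}$ as under $P_XP_Y$. Its probability is therefore at most $2\beta\le\delta/2$. Apply (3) with $Z=Y$, $\tau=\log2$, and $\eta=\delta/2$, using $\min(r,\lceil\log N\rceil)$ rounds. This gives $\pi_r(\delta)\le(\log N)/r+O(\log\log N)$.

**Lower bound.** We prove a version for any blocklength, for later use.

**Lemma 4.** For $n$ independent copies of (6), every $r$-round protocol with $I_\infty(X^n;T)=n\ell$ satisfies

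$$\frac1nI(Y^n;T)\le I(X;Y)+r\left[\ell+\log\frac{\zeta(2\ell+3)}{\beta}\right].$$

*Proof.* We first show that any laws $\mu$ on $\mathcal X$ and $q$ on $\mathcal Y$ have a coupling with

$$E\,\imath(X;Y)\ge H(q)-\log\frac{\zeta\,(2D(\mu\|P_X)+3)}{\beta}. \tag{7}$$

By linear programming duality, the largest value of the left side is

$$\min_v\Big\{E_q\,v(Y)+E_\mu\max_y[\imath(X;y)-v(y)]\Big\}.$$

Adding a constant to $v$ has no effect, so we may write $v=-\log w$ for a positive probability vector $w$. Then $E_qv\ge H(q)$. Also,

$$\max_y[\imath(x;y)-v(y)]\ge\log\frac{\beta}{\zeta\,\xi(x)},\qquad\xi(x)=\min_y\frac{x(y)}{Nw(y)}.$$

The variable $\xi$ is a finite analogue of the exponential race used in [19]. To bound its tail, note that $\xi>s$ requires $X(y)>j_y:=\lfloor sNw(y)\rfloor$ for all $y$. Expose the ranks in decreasing order of $j_y$. Given that the earlier requirements hold, none of the ranks $1,\dots,j_y$ has been used. The next requirement therefore holds with probability at most $e^{-j_y/N}$. Since $\sum_yj_y\ge(s-1)N$, we obtain $P_X(\xi>s)\le e^{-(s-1)}$.

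It follows that $E_{P_X}e^{(\xi-1)/2}\le2$. The Gibbs inequality then gives $E_\mu\xi\le2D(\mu\|P_X)+3$, and Jensen's inequality proves (7).

For laws $\mu$ on $\mathcal X^n$ and $q$ on $\mathcal Y^n$, apply (7) successively to $\mu(\cdot|x^{i-1})$ and $q(\cdot|y^{i-1})$. The chain rules and Jensen's inequality give a coupling with

$$E\,\imath(X^n;Y^n)\ge H(q)-n\log\frac{\zeta\,(2D(\mu\|P_X^n)/n+3)}{\beta}.$$

For each value of $T_k'$, use this coupling of the two posteriors to generate $\tilde X^n$ from $(Y^n,T_k')$. The average divergence is $I(X^n;T_k')\le n\ell$. Since $I(\tilde X^n;Y^n|T_k)\le H(Y^n|T_k)$, Lemma 2 and Jensen's inequality yield

$$I(Y^n;B_k|T_k')\le n\ell+n\log\frac{\zeta(2\ell+3)}{\beta}.$$

Sum over $k$, and bound the contribution of Alice's messages by Lemma 1. ∎

Now take $n=1$. If the probability of error is at most $1/\log N$, Fano's inequality gives $I(Y;T)\ge\log N-2$. We may assume that $\ell\le\log N$, since otherwise there is nothing to prove. Lemma 4 then gives $\ell\ge(\log N)/r-O(\log\log N)$. ∎

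## Appendix D: Proof of Theorem 3

### A. The Recursion

For $Q\in\mathcal Q$,

$$E_Q\,c=H_Q(Y|X)+D(Q\|P_{X,Y}). \tag{8}$$

Since $P_{X,Y}$ is always feasible, $s\le\Psi(s)\le H(Y|X)$. The first inequality is strict when $s<H(Y|X)$. The function $\Psi$ is nondecreasing, and it is left-continuous by compactness.

If $\Theta=0$, part (c) is immediate. Otherwise, let $g_k=H(Y|X)-S_k$, and let $Q$ attain $\Psi(S_{k-1})$. Pinsker's inequality gives $g_k\le\Theta\sqrt{D(Q\|P_{X,Y})/2}$, and (8) gives $g_{k-1}-g_k\ge D(Q\|P_{X,Y})$. Thus

$$g_{k-1}\ge g_k+2g_k^2/\Theta^2.$$

We also have $g_k\le\Theta$ for $k\ge1$. Whenever $g_k>0$, it follows that

$$\frac1{g_k}-\frac1{g_{k-1}}\ge\frac1{g_k+\Theta^2/2}\ge\frac1{\Theta+\Theta^2/2}.$$

Summing over $k$ proves the bound in (c).

### B. The Protocol

In the rest of this appendix, $x$ and $y$ denote sequences. Assume for now that $H(Y|X)>0$. By the properties of $\Psi$, we can choose $0=s_0<s_1<\dots<s_r$, with $s_r$ arbitrarily close to $S_r$, and $\epsilon>0$, such that

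$$s_k+2\epsilon<\Psi(s_{k-1}),\qquad1\le k\le r.$$

Call $x$ typical if its type is within $n^{-1/3}$ of $P_X$ in total variation. Call $y$ typical if its type is within $n^{-1/4}$ of $P_Y$. By Chebyshev's inequality, $\Pr(Y^n\text{ is atypical}\mid x)\to0$ uniformly over typical $x$.

Define the sets of heavy candidates

$$\mathcal H_k(x)=\{y\text{ typical}:P(y|x)>e^{-n(s_k+\epsilon)}\}.$$

For typical $x$ and $y\in\mathcal H_k(x)$, every limit of joint types lies in the compact set $\{Q\in\mathcal Q:E_Q\,c\le s_k+\epsilon\}$. On this set $H_Q(Y|X)<s_{k-1}$, so for $k=1$ it is empty. Counting types gives some $\epsilon'>0$ such that, for large $n$ and all typical $x$,

$$\mathcal H_1(x)=\varnothing,\qquad|\mathcal H_k(x)|\le e^{n(s_{k-1}-\epsilon')}\quad(k\ge2). \tag{9}$$

Choose independent, uniformly random functions $h_k$ on $\mathcal Y^n$, each with $\lceil e^{n(s_k-s_{k-1})}\rceil$ values. The tuple $h^k=(h_1,\dots,h_k)$ has $K_k=(1+o(1))e^{ns_k}$ values. These functions will be fixed in advance and known to everyone. The protocol is as follows.

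- In round 1, Alice stops if $X^n$ is atypical. Otherwise Bob stops if $Y^n$ is atypical, and publishes $h_1(Y^n)$ if it is typical.
- In round $k\ge2$, Alice stops if some $y\in\mathcal H_k(X^n)$ agrees with all the published hash values. Otherwise Bob publishes $h_k(Y^n)$.

**Probability of stopping.** Since $s_k+\epsilon<H(Y|X)$, we have $\Pr(Y^n\in\mathcal H_k(X^n))\to0$. Each other candidate agrees with the published values with probability $1/K_{k-1}$ over the hashes. By (9), the average probability of stopping tends to zero.

**Privacy.** Given a typical $x$, a value $u$ of $h^k$ is published with probability at most

$$G_k(x,u)=\sum_{y\text{ typical},\ y\notin\mathcal H_k(x)}P(y|x)\,1\{h^k(y)=u\}.$$

Heavy candidates do not contribute, because Alice would have stopped the protocol first.

Over the choice of hashes, the summands are independent and at most $e^{-n(s_k+\epsilon)}$. Their total mean is at most $1/K_k$. The Chernoff bound gives

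$$\Pr\left(G_k(x,u)>\frac{1+1/n}{K_k}\right)\le\exp\left(-\frac{e^{n(s_k+\epsilon)}}{3n^2K_k}\right).$$

This is doubly exponentially small. With probability tending to one, $G_k(x,u)\le(1+1/n)/K_k$ for all $k$, $u$, and typical $x$.

Now consider $\sum_t\max_xP(t|x)$. Alice's initial stop contributes at most 1, and Bob's contributes $o(1)$. Every other transcript is determined by some $k\le r$ and a value of $h^k$. Hence

$$e^{I_\infty(X^n;T)}\le1+o(1)+r(1+1/n).$$

**Utility.** For a uniformly random function $h$ with $K$ values, Jensen's inequality gives

$$E_hH(h(Y^n))\ge-E\log\big(P(Y^n)+1/K\big). \tag{10}$$

If $\frac1n\log K\to R\le H(Y)$, the right side is $nR-o(n)$. Since $H(h(Y^n))\le\log K$ always, Markov's inequality shows that $H(h(Y^n))=nR-o(n)$ with probability tending to one.

We can therefore fix hashes for which the stopping, privacy, and entropy conclusions all hold. The transcript determines $h^r(Y^n)$ unless the protocol stops. Fano's inequality gives $I(Y^n;T)\ge ns_r-o(n)$.

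For $R>s_r$, Bob appends to his last message a further independent hash of rate $R-s_r$. By (10), the utility rate becomes $R$. The leakage increases by at most $n(R-s_r)+O(1)$. Letting $s_r\to S_r$ proves (b). If $H(Y|X)=0$, this last hash alone suffices.

### C. The Endpoints

Every mechanism satisfies $I(Y^n;T)\le nH(Y|X)+I(X^n;T)$. Together with (2), (b), and the bound in (c), this determines $\lambda_{\rm FD}$.

For output perturbation, $\max_xP(t|x)\ge P(t|y)\max_xP(y|x)$ for every $y$. Substituting in (2) gives

$$I_\infty(X^n;T)\ge I(Y^n;T)-nS_{\rm OP}.$$

Conversely, suppose that $s_1+\epsilon<S_{\rm OP}$. Then, for large $n$, the set $\mathcal H_1(x)$ is empty for every $x$, typical or not. The one-round protocol therefore works with Alice silent, and Bob's stop contributes at most 1 to the leakage sum. Appending a hash gives the matching upper bound. If $S_{\rm OP}=0$, that hash alone suffices. ∎

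## Appendix E: Proof of Theorem 4

The upper bound on $H(Y|X)-C_r$ and the inequality $C_1\ge S_1$ follow from Theorem 3. For the converses, a diagonal argument lets us consider a sequence of protocols with $I_\infty(X^n;T)=o(n)$.

Strict positivity gives

$$|\imath(x^n;y^n)-\imath(\tilde x^n;y^n)|\le\Theta\,d_H(x^n,\tilde x^n), \tag{11}$$

where $d_H$ is Hamming distance. Throughout, $\imath$ is the information density of the original data model.

### A. An Auxiliary Observer

Let $P_{V|Y}$ be a channel into $\mathcal X$ with $P_V=P_X$. Generate $V^n$ memorylessly from $Y^n$, conditionally independently of $(X^n,T)$. Define

$$\psi_k=\tfrac1nI(V^n;T_k),\qquad d_k=\tfrac1nE\,\bar d\big(P_{V^n|T_k'},P_{X^n|T_k'}\big),$$

with $\psi_0=0$. Alice's message depends only on $X^n$ and the past, so

$$I(V^n;T_k')\le n\psi_{k-1}+I(X^n;A_k|T_{k-1})=n\psi_{k-1}+o(n). \tag{12}$$

Generate $\tilde X^n$ from $(V^n,T_k')$ alone, using the couplings that attain $d_k$. Then Lemma 2 applies. By data processing,

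$$I(\tilde X^n;Y^n|T_k)\le I(V^n;Y^n|T_k)=nI(V;Y)-n\psi_k.$$

By (11), $E\,\imath(\tilde X^n;Y^n)\ge nE\,\imath(V;Y)-n\Theta d_k$. Also,

$$I(V;Y)-E\,\imath(V;Y)=D(P_{V,Y}\|P_{X,Y}).$$

Substituting these three relations in (4) gives

$$\psi_k\le D(P_{V,Y}\|P_{X,Y})+\Theta d_k+o(1). \tag{13}$$

Finally, the utility satisfies

$$\tfrac1nI(Y^n;T)\le H(Y|V)+\psi_r. \tag{14}$$

### B. One Round

Let $P_{V,Y}$ attain $S_1$. By (12) and the privacy assumption, both posteriors given $A_1$ have average divergence $o(n)$ from $P_X^n$. Marton's inequality gives $d_1\to0$. Equations (13), (14), and (8) then yield $C_1\le S_1$.

### C. Any Fixed Number of Rounds

We now let $V$ be a slightly less noisy version of $X$. Strict positivity gives some $\gamma_0\in(0,1/2]$ such that, for $0<\gamma\le\gamma_0$,

$$P_{V|Y}(x|y)=\frac{P_{X|Y}(x|y)-\gamma P_X(x)}{1-\gamma}$$

is a channel. Its output law is $P_X$, and following it by $N_\gamma$ recovers $P_{X|Y}$. By convexity, $I(X;Y)\le(1-\gamma)I(V;Y)$. Bounding divergence by $\chi^2$-divergence, we obtain

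$$H(Y|V)\le H(Y|X)-\gamma I(X;Y),\qquad D(P_{V,Y}\|P_{X,Y})\le c_0\gamma^2, \tag{15}$$

where $c_0$ depends only on the data model.

We bound $d_k$ by passing through the intermediate law

$$P_{V^n|t}N_\gamma=\sum_{y^n}P(y^n|t)\,P_{X^n|Y^n=y^n},$$

where $t$ is a value of $T_k'$. By Lemma 3 and (12), its average distance from $P_{V^n|t}$ is at most $n\sqrt{\gamma\psi_{k-1}/2}+o(n)$.

Its average distance from $P_{X^n|t}$ is at most $\sqrt{nI(X^n;T_k'|Y^n)/2}$. This follows by applying (5) conditionally on $(y^n,t)$, since $P_{X^n|Y^n=y^n}$ is a product law. By Lemma 1, this distance is $o(n)$.

Thus (13) becomes

$$\psi_k\le c_0\gamma^2+\Theta\sqrt{\gamma\psi_{k-1}}+o(1).$$

Put $u_k=\limsup_n\psi_k/\gamma$. Then $u_0=0$ and $u_k\le c_0\gamma+\Theta\sqrt{u_{k-1}}$. Choose $B>0$ with $c_0+\Theta\sqrt B\le B$. Induction gives

$$u_k\le B\gamma^{2^{1-k}}.$$

Combining this with (14) and (15),

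$$C_r\le H(Y|X)-\gamma\Big(I(X;Y)-B\gamma^{2^{1-r}}\Big).$$

Let $\theta=\min\{\gamma_0,I(X;Y)/(2B)\}$, which is positive because $X$ and $Y$ are dependent. Taking $\gamma=\theta^{2^{r-1}}$ proves the lower bound on $H(Y|X)-C_r$.

The nondecreasing sequence $C_r$ thus converges to $H(Y|X)$ without reaching it, so it increases strictly infinitely often. ∎

## Appendix F: Proof of Corollary 2

For the upper bound, let $Z=h(Y^n)$, where $h$ is a uniformly random function with $K=\lceil e^{nR}\rceil$ values. For fixed $(x^n,y^n)$, the mean over $h$ of $P_{Z|X^n}(h(y^n)|x^n)$ is at most $P(y^n|x^n)+1/K$. For every $h$, we also have $\Pr(P_Z(Z)<1/(nK))\le1/n$.

Fix $\epsilon>0$. Markov's inequality and the law of large numbers give

$$\imath(X^n;Z)\le n\big([R-H(Y|X)]_++\epsilon\big)$$

with probability tending to one. By (10), we can fix $h$ so that this holds and $H(Z)=nR-o(n)$. Apply (3) with $\eta_n\to0$ and $\eta_n\ge1/n$. Fano's inequality shows that the utility rate remains $R$. Hence

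$$\lambda_r(R)\le\lambda_{\rm FD}(R)+R/r\le\lambda_{\rm FD}(R)+(\log N)/r.$$

For the lower bound, use the model (6) at $R=\log N$. Theorem 3 gives $\lambda_{\rm FD}(R)=I(X;Y)\le1/\log N$, while Lemma 4 gives $\lambda_r(R)\ge(\log N)/r-O(\log\log N)$. ∎
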